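# HÖLDER THRESHOLDS FOR MODIFIED BLOCK AND POINT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the five-point Dirichlet problem on a square, in natural ordering, with uniformly elliptic coefficients that are Hölder continuous of exponent $\alpha\in(0,1]$. For the block preconditioning MINV(1) the worst-case condition number is of exact order $h^{-\max(1,\,2-4\alpha)}$. For the modified point factorization without fill it is of order $h^{-2/(1+\alpha)}$ up to logarithmic factors, and no other choice of diagonal pivots lowers this exponent. Thus the order $h^{-1}$ is guaranteed for the block method precisely when $\alpha\ge1/4$, and for the point method precisely when $\alpha=1$.

## 1. Introduction

This paper concerns the effect of rough coefficients on modified incomplete factorizations. We take the problem

$$-\frac{\partial}{\partial\xi_1}\Big(\lambda_1\frac{\partial u}{\partial\xi_1}\Big)-\frac{\partial}{\partial\xi_2}\Big(\lambda_2\frac{\partial u}{\partial\xi_2}\Big)+\sigma u=f\quad\text{in }\Omega=(0,1)^2,\qquad u=0\quad\text{on }\partial\Omega,\tag{1}$$

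with $\lambda_1,\lambda_2$ between positive constants and $\sigma\ge0$ bounded. Five-point differencing with mesh width $h=1/(n+1)$ and natural ordering gives a block tridiagonal matrix $A$. A preconditioning matrix $M$ is measured by the ratio $\kappa(M^{-1}A)$ of the extreme eigenvalues of $M^{-1}A$.

Concus, Golub, and Meurant [5] introduced the modified block factorization MINV(1). They compared it with the point factorization of Dupont, Kendall, and Rachford [7], used without parameters and called DKR. For the Laplacian their computations indicate the order $h^{-1}$ for both, with a smaller constant for the block method. We ask how much smoothness each method needs to keep this order, and whether the advantage of the block method is only a constant.

Table 1 gives the answer for coefficients that are Hölder continuous with exponent $\alpha$.

**Table 1.** *Worst-case order of $\kappa(M^{-1}A)$ for problem (1). The last two rows are sharp up to a factor $\log^6(1/h)$.*

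| $M$ | $0<\alpha\le1/4$ | $1/4\le\alpha\le1$ |
|---|---|---|
| MINV(1) | $h^{-(2-4\alpha)}$ | $h^{-1}$ |
| DKR | $h^{-2/(1+\alpha)}$ | $h^{-2/(1+\alpha)}$ |
| point factorization (5), best diagonal pivots | $h^{-2/(1+\alpha)}$ | $h^{-2/(1+\alpha)}$ |

The block exponent is strictly smaller for every $0<\alpha<1$. At $\alpha=1/4$ the exponents are $1$ and $8/5$. Moreover, the upper bound for MINV(1) uses continuity only along the mesh lines that form the blocks.

Bounds of order $h^{-1}$ for point methods with diagonal perturbations go back to [7] and to Gustafsson [8]; see also Notay [15] and, for unperturbed methods, Beauwens [1]. Modified block methods were analyzed by Beauwens and Ben Bouzid [2], Magolu [12], Notay [14], and Lu and Axelsson [11]. These works prove the order $h^{-1}$ under algebraic conditions that cover many problems, including some with jumps that our hypotheses exclude. Magolu and Polman [13] compare point and line methods for varying coefficients in three dimensions. To our knowledge, neither the bound $O(h^{-1})$ for general $C^{1/4}$ coefficients nor the exponents $2-4\alpha$ and $2/(1+\alpha)$ have been obtained before.

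The proofs treat back substitution as a diffusion process. Informally, a drift that varies by $\nu$ over $1/\nu$ mesh widths can hold apart two regions that $A$ couples, and this produces an eigenvalue of size $n^2\nu^2$. In the point method the drift is linear in the oscillation of the coefficients. In the block method it is quadratic, of size at most $h^{2\alpha}$.

Section 2 recalls the factorizations, and Section 3 establishes the needed properties of the tridiagonal pivots. The upper bounds are proved in Section 4. In Section 5 three test problems give the lower bounds.

## 2. The modified factorizations

Let $u_i(x)$, $1\le x,i\le n$, be the unknown at $(xh,ih)$, extended by zero to other integers. Put

$$\ell_i(x)=\lambda_1\big((x+\tfrac12)h,\,ih\big),\qquad c_i(x)=\lambda_2\big(xh,\,(i+\tfrac12)h\big),$$

$$\nabla f(x)=f(x+1)-f(x),\qquad \nabla^*f(x)=f(x-1)-f(x).$$

Then, with sums that include the edges to the boundary,

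$$(u,Au)=\sum\ell_i(\nabla u_i)^2+\sum c_i(u_{i+1}-u_i)^2+h^2\sum\sigma u^2 .$$

**Hypothesis (H1).** *$\Gamma^{-1}\le\lambda_1,\lambda_2\le\Gamma$ and $0\le\sigma\le\Gamma$.*

**Hypothesis (H2).** *For some $0<\alpha\le1$ and $k=1,2$, the inequality $|\lambda_k(\xi)-\lambda_k(\xi')|\le\Gamma|\xi-\xi'|^\alpha$ holds*

(a) *whenever $\xi_2=\xi_2'$, or, more restrictively,*

(b) *for all $\xi,\xi'$.*

We assume (H1) throughout. Constants denoted by $C$, or implied by $\lesssim$, $\asymp$, and $O$, depend only on $\Gamma$ and $\alpha$. A vector is identified with the diagonal matrix that multiplies by it, and $e$ is the vector of ones. The norm $\|\cdot\|$ is Euclidean; when a line index is omitted, all lines are summed over.

### 2.1 MINV(1)

Write $A=D+L+L^T$, where $D$ has the tridiagonal blocks $D_i$ and $L$ has the subdiagonal blocks $-c_i$. The preconditioning of [5, §4.3.1] is

$$M=(\Delta+L)\Delta^{-1}(\Delta+L^T).$$

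Here $\Delta_1=D_1$, and $\Delta_{i+1}$ is the symmetric tridiagonal matrix having the same first off-diagonal and the same row sums as $D_{i+1}-c_i\Delta_i^{-1}c_i$.

Let $-b_i(x)$, $1\le x<n$, be the off-diagonal elements of $\Delta_i$, set $b_i=0$ elsewhere, and define the vector $a_i$ by

$$\Delta_i=c_i+a_i+\nabla^*b_i\nabla .\tag{2}$$

Put $G_i=\Delta_i^{-1}$ and $K_i=G_ic_i$, so that $K_ie=e-G_ia_i$. Let $r_i(x)$ be $h^2\sigma$ plus the coefficients of any edges joining $(x,i)$ to the left, right, or bottom side of $\Omega$. Then $b_1=\ell_1$ on $1\le x<n$, $a_1=r_1$, and

$$b_{i+1}(x)=\ell_{i+1}(x)+c_i(x)c_i(x+1)G_i(x,x+1),\tag{3}$$

$$a_{i+1}=r_{i+1}+c_iG_ia_i=r_{i+1}+K_i^Ta_i .\tag{4}$$

By induction $G_i\ge0$, $K_ie\le e$, $\Gamma^{-1}\le b_i(x)\le2\Gamma$ for $1\le x<n$, and $0\le a_i\lesssim1$. Hence the eigenvalues of $\Delta_i$ are $\asymp1$. The Neumann series for $G_i$ shows that $K_i(x,y)$ decays exponentially in $|x-y|$, uniformly, and that $K_i(x,y)\gtrsim1$ for $|x-y|\le1$.

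Each column $\varphi=G_i(\cdot,x)$ increases up to $x$ and decreases afterwards (cf. [5, Lemma 3]). Indeed, for $y<x$, summing the first $y$ equations gives $b_i(y)\nabla\varphi(y)=\sum_{z\le y}(c_i+a_i)(z)\varphi(z)\ge0$, and the other side is symmetric.

### 2.2 Point factorizations

Let $L_0$ be the strictly lower triangular part of $A$. For a positive diagonal matrix $\Pi$ put

$$M=(\Pi+L_0)\Pi^{-1}(\Pi+L_0^T).\tag{5}$$

Up to a scalar, this family contains SSOR, incomplete Cholesky factorization without fill, and its relaxed and perturbed versions. DKR is the member with $Me=Ae$.

For $p=(x,i)$ write $p'=(x+1,i)$, $p''=(x,i+1)$, $\ell_p=\ell_i(x)$, and $c_p=c_i(x)$. Then

$$(u,Mu)=\sum_p(\Pi_pu_p-\ell_pu_{p'}-c_pu_{p''})^2/\Pi_p .\tag{6}$$

For DKR we set $a=(\Pi+L_0^T)e$ and $r=Ae\ge0$. The condition $Me=Ae$ is the recurrence $a=r-L_0\Pi^{-1}a$. Induction gives $0\le a_p\le\Pi_p\lesssim1$ and

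$$0\le\Pi_p-\ell_p-c_p\le a_p.\tag{7}$$

### 2.3 The row sums

For MINV(1) and DKR, the matrix $A-M$ has nonpositive off-diagonal elements and zero row sums. The smallest eigenvalue of $M^{-1}A$ is therefore $1$, and

$$\kappa(M^{-1}A)=\max_{u\ne0}\ (u,Au)/(u,Mu).$$

Put $K=-\Delta^{-1}L^T$ for MINV(1) and $K=-\Pi^{-1}L_0^T$ for DKR. In both cases

$$K\ge0,\qquad k:=e-Ke\gtrsim a,\qquad a-K^Ta=r,\qquad (u,Mu)\asymp\|u-Ku\|^2 .\tag{8}$$

**Lemma 1.** *For MINV(1) and for DKR, $\ \|au\|^2+(u,ru)\lesssim(u,Mu)$.*

*Proof.* Let $g=u-Ku$. Expanding the squares and using $a-K^Ta=r$ gives

$$\sum_{p,q}a_pK_{pq}(u_q-u_p)^2+\sum_p(a_pk_p+r_p)u_p^2=2(au,g).$$

Since $k\gtrsim a$, we obtain $\|au\|^2+(u,ru)\lesssim\|au\|\,\|g\|$. ∎

## 3. Properties of the pivots

We compare the $\Delta_i$ of MINV(1) with pivots on infinite lines, for which the term $a_i$ is absent.

For functions $\beta,c$ on $\mathbb Z$ with $\Gamma^{-1}\le\beta\le2\Gamma$ and $\Gamma^{-1}\le c\le\Gamma$, define

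$$\hat G=(c+\nabla^*\beta\nabla)^{-1},\qquad \hat K=\hat Gc,\qquad F(\beta,c)(x)=c(x)c(x+1)\hat G(x,x+1).$$

These matrices act on $\ell^2(\mathbb Z)$ and on $\ell^\infty(\mathbb Z)$. They have the positivity, decay, and monotonicity properties noted in Section 2.1, and $\hat Ke=e$. Every row of $\hat K$ has three elements $\gtrsim1$, so all its elements are at most some $\theta=\theta(\Gamma)<1$.

**Lemma 2.** *For $\beta,\beta',c,c'$ in the above ranges,*

$$\|F(\beta,c)-F(\beta',c')\|_\infty\le\theta\|\beta-\beta'\|_\infty+C\|c-c'\|_\infty .$$

*Proof.* The dependence on $c$ is Lipschitz because $\|\hat G\|\le\Gamma$, so let $c'=c$. With $\varphi=\hat G(\cdot,x)$ and $\psi=\hat G'(\cdot,x+1)$, the resolvent identity gives

$$\hat G(x,x+1)-\hat G'(x,x+1)=\sum(\beta'-\beta)\nabla\varphi\,\nabla\psi .$$

Split $\sum_y|\nabla\varphi(y)\nabla\psi(y)|$ into $y<x$, $y=x$, and $y>x$. By monotonicity the three parts are at most

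$$\varphi(x)\psi(x),\qquad(\varphi(x)-\varphi(x+1))(\psi(x+1)-\psi(x)),\qquad\varphi(x+1)\psi(x+1).$$

These add up to $\varphi(x)\psi(x+1)+\varphi(x+1)\psi(x)$. Multiplication by $c(x)c(x+1)$ gives

$$\hat K(x,x)\hat K'(x+1,x+1)+\hat K(x,x+1)\hat K'(x+1,x)\le\theta.\qquad∎$$

Extend $\ell_i$ and $c_i$ to $\mathbb Z$, in any way, with values in $[\Gamma^{-1},\Gamma]$. Define

$$\beta_1=\ell_1,\qquad\beta_{i+1}=\ell_{i+1}+F(\beta_i,c_i),\tag{9}$$

and let $\hat G_i,\hat K_i$ correspond to $(\beta_i,c_i)$.

**Lemma 3.** *For $1\le x<n$, $\ |b_i(x)-\beta_i(x)|\le C_1\min\{a_i(x),a_i(x+1)\}$.*

*Proof.* The difference vanishes for $i=1$. Suppose the claim holds on line $i$, and drop that index. Let $\varphi=G(\cdot,x)$, extended by zero, and $\psi=\hat G(\cdot,x+1)$. Then

$$G(x,x+1)-\hat G(x,x+1)=\sum_{y=1}^{n-1}(\beta-b)\nabla\varphi\nabla\psi+\beta(0)\varphi(1)\nabla\psi(0)-\beta(n)\varphi(n)\nabla\psi(n)-\sum a\varphi\psi .$$

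Because $a(1),a(n)\ge\Gamma^{-1}$, the last three terms are $O((a,\varphi))$.

In the first sum, assign each edge $(y,y+1)$ to its endpoint $z$ nearer to $x$. On that edge $|(\beta-b)\nabla\varphi|\le C_1a(z)\varphi(z)$. Each $z\ne x$ receives at most one edge. The point $x$ receives at most two, and $\psi$ increases along both. Hence the sum of $|\nabla\psi|$ over the edges assigned to any one point is at most $\psi(x+1)\le\theta/c(x+1)$.

It follows from (3), (9), and (4) that

$$|b_{i+1}(x)-\beta_{i+1}(x)|\le(\theta C_1+C)\,c(x)\,(a,\varphi)\le(\theta C_1+C)\,a_{i+1}(x).$$

Exchanging the roles of $x$ and $x+1$ gives the same bound with $a_{i+1}(x+1)$. Take $C_1=C/(1-\theta)$. ∎

Define, on infinite lines and for $1\le i\le n$,

$$T_i=c_i^{-1}\nabla^*\beta_i\nabla,\qquad(Pu)_i=u_i-u_{i+1}+T_iu_i .$$

Since $\hat K_i=(I+T_i)^{-1}$, every bounded $u$ satisfies

$$u_i=\hat K_i\big(u_{i+1}+(Pu)_i\big).\tag{10}$$

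**Lemma 4.** *For MINV(1) and every mesh function $u$, extended by zero,*

$$(u,Mu)\asymp\|Pu\|^2+\|au\|^2,\qquad\|\nabla u\|^2\lesssim(u,Au)\lesssim\|\nabla u\|^2+(u,Mu).$$

*Proof.* By (2), the vectors $c_i(Pu)_i$ and $\Delta_iu_i-c_iu_{i+1}$ differ by $a_iu_i+\nabla^*(b_i-\beta_i)\nabla u_i$. This has norm $O(\|a_iu_i\|)$, by Lemma 3 on the interior edges and by $a_i(1),a_i(n)\gtrsim1$ on the two boundary edges. The first assertion now follows from (8) and Lemma 1.

For the second, $\|u_i-u_{i+1}\|\lesssim\|(Pu)_i\|+\|\nabla u_i\|$ for $1\le i\le n$. The bottom edges and $\sigma$ contribute at most $(u,ru)$. ∎

## 4. Upper bounds

In this section $\lambda_1,\lambda_2$ are extended to the plane by their values at the nearest point of $\bar\Omega$. This preserves (H1) and (H2).

Each upper bound combines two estimates. An energy estimate controls about $\nu^{-2}$ consecutive steps of back substitution. A monotonicity argument prevents exponential growth over longer distances.

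### 4.1 Monotone recurrences

Following Daley [6], call a stochastic matrix $K$ on $\mathbb Z$ *monotone* if $\sum_{z>y}K(x,z)$ is nondecreasing in $x$ for every $y$.

Each $\hat K$ is monotone. Indeed, $f=\hat K1_{\{z>y\}}$ lies in $[0,1]$ and satisfies $\nabla^*\beta\nabla f=c(1_{\{z>y\}}-f)$. Thus $\beta\nabla f$ increases up to $y$, decreases afterwards, and tends to zero at $\pm\infty$. It is therefore nonnegative.

For an integer $m\ge1$ define the seminorm

$$N_m(f)=\max_{0\le t\le m}\|f(\cdot+t)-f\|\le2\|f\|.$$

**Lemma 5.** *Let $K_1,\dots,K_s$ be monotone, $f_i\in\ell^2(\mathbb Z)$, $z_{s+1}=0$, and $z_i=K_i(z_{i+1}+f_i)$. Then for every $i$,*

$$N_m(z_i)^2\le4ms\,\|f\|\,\|\nabla f\| .$$

*Proof.* For a function $v$ on $\mathbb Z$, let $V(v)$ be its quadratic variation seminorm: $V(v)^2$ is the supremum of $\sum_j(v(x_{j+1})-v(x_j))^2$ over finite increasing sequences. Splitting $\mathbb Z$ into residue classes gives $N_m(v)^2\le mV(v)^2$. Since $(p-q)^2\le2\,\big|\,p|p|-q|q|\,\big|$ for real $p,q$, we have also

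$$V(v)^2\le2\sum\big|\nabla(v|v|)\big|\le4\|v\|\,\|\nabla v\|.$$

If $K$ is monotone, the $\tau$-quantile $X_\tau(x)$ of row $x$ is nondecreasing in $x$, and $Kv=\int_0^1v\circ X_\tau\,d\tau$. Hence $V(Kv)\le V(v)$. It follows that $V(z_i)\le\sum_jV(f_j)$, and Cauchy's inequality finishes the proof. ∎

### 4.2 An estimate with half a derivative

The product $(f,T_if)$ places a full difference on $c_i^{-1}$, and $(\nabla f,\nabla T_if)$ places one on $\beta_i$. We place half a difference on each. The commutator estimate used is an elementary one of the type associated with [9].

Let $E=(\nabla^*\nabla)^{1/2}$, whose symbol is $d(\omega)=|e^{\mathrm i\omega}-1|$, $|\omega|\le\pi$.

**Lemma 6.** *Assume (H2)(a) with $\alpha\le1/4$. Put $\nu=h^{2\alpha}$, $m=\lceil1/\nu\rceil$, and $J=(E^2+\nu^2)^{1/2}$. There is a constant $\gamma>0$ such that, for $f,f'\in\ell^2(\mathbb Z)$,*

$$|(f',T_if)|\le C\|J^{1/2}f'\|\,\|J^{1/2}Ef\|,\tag{11}$$

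$$(Ef,T_if)\ge\gamma\|J^{1/2}Ef\|^2-C\nu^3N_m(f)^2 .\tag{12}$$

*Proof.* Apply Lemma 2 to (9) and its translate by $t$. Induction on $i$ gives

$$\|\beta_i(\cdot+t)-\beta_i\|_\infty\lesssim(h|t|)^\alpha .$$

The same bound holds for $c_i^{-1}$. We drop the index $i$.

Factor $\nabla^*=E^{1/2}Q$, where $Q$ is the real convolution with symbol $(e^{-\mathrm i\omega}-1)d^{-1/2}$. Then $Q\nabla=E^{3/2}$. The symbols of $E^{1/2}$ and $Q$ are smooth on the circle except at $0$, where their $j$th derivatives are $O(|\omega|^{1/2-j})$. A smooth cutoff at $|\omega|\asymp1/|t|$ and two integrations by parts show that their kernels are $O(|t|^{-3/2})$. Their commutators with $\beta$ and with $c^{-1}$ therefore have norm

$$\lesssim\sum_{t\ne0}|t|^{-3/2}(h|t|)^\alpha\lesssim\nu^{1/2}.$$

Consequently

$$(f',Tf)=\big(E^{1/2}(c^{-1}f'),\,Q(\beta\nabla f)\big)=\big(c^{-1}E^{1/2}f'+e_1,\ \beta E^{3/2}f+e_2\big),$$

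where $\|e_1\|\lesssim\nu^{1/2}\|f'\|$ and $\|e_2\|\lesssim\nu^{1/2}\|Ef\|$. This proves (11). For $f'=Ef$ it gives

$$(Ef,Tf)\ge\tfrac12\Gamma^{-2}\|E^{3/2}f\|^2-C\nu\|Ef\|^2 .$$

For $0<\tau<1$, considering $d\ge\nu/\tau$ and $d<\nu/\tau$ separately, we find

$$\nu d^2\le\tau d^3+\tau^{-2}\nu^3\min(1,m^2\omega^2).$$

Also $\min(1,m^2\omega^2)\lesssim m^{-1}\sum_{t=1}^m|e^{\mathrm it\omega}-1|^2$. Thus

$$\nu\|Ef\|^2\le\tau\|E^{3/2}f\|^2+C\tau^{-2}\nu^3N_m(f)^2 .$$

Since $J\le E+\nu$, a small fixed $\tau$ yields (12). ∎

### 4.3 MINV(1)

**Theorem 1.** *Under Hypotheses (H1) and (H2)(a), MINV(1) satisfies*

$$\kappa(M^{-1}A)\le C\,h^{-\max(1,\,2-4\alpha)}.$$

*Proof.* Hypothesis (H2)(a) with $\alpha>1/4$ implies the same hypothesis with $\alpha=1/4$. So let $\alpha\le1/4$, and use the notation of Lemma 6. Given $u$, put $g=Pu$. By Lemma 4 it suffices to show

$$\|\nabla u\|^2\lesssim(\nu^{-2}+n^2\nu^2)\|g\|^2,\tag{13}$$

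since both terms in parentheses are at most $h^{-(2-4\alpha)}$.

First consider the damped recurrence

$$w_i-w_{i+1}+T_iw_i+\mu w_i=g_i,\qquad w_{n+1}=0 .\tag{14}$$

We have $0\le J^{1/2}(J-E)\le\nu^{3/2}$. Combining (12) with (11) for $f'=(J-E)f$ therefore gives

$$(Jf,T_if)\ge\tfrac12\gamma\nu\|Ef\|^2-C_2\nu^3\|f\|^2 .$$

Choose $\mu=(C_2+1)\nu^2$, take the inner product of (14) with $Jw_i$, and sum over $i$. The sum of the terms $(Jw_i,w_i-w_{i+1})$ is at least $\frac12(Jw_1,w_1)\ge0$. Hence $\nu\|Jw\|^2\lesssim\|Jw\|\,\|g\|$, so that

$$\|w\|\lesssim\nu^{-2}\|g\|,\qquad\|\nabla w\|\lesssim\nu^{-1}\|g\|.\tag{15}$$

The remainder $z=u-w$ satisfies $z_i=\hat K_i(z_{i+1}+\mu w_i)$. Lemma 5 and (15) give $N_m(z_i)^2\lesssim n\|g\|^2$. Therefore

$$\sum_iN_m(u_i)^2\lesssim(\nu^{-4}+n^2)\|g\|^2 .\tag{16}$$

Finally take the inner product of $(Pu)_i=g_i$ with $Eu_i$ and sum. The difference terms again have a nonnegative sum, so (12) gives

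$$\gamma\nu\|\nabla u\|^2\le C\nu^3\sum_iN_m(u_i)^2+\|\nabla u\|\,\|g\| .$$

With (16) this proves (13). ∎

### 4.4 DKR

**Theorem 2.** *Under Hypotheses (H1) and (H2)(b), DKR satisfies $\kappa(M^{-1}A)\le C\,h^{-2/(1+\alpha)}$.*

*Proof.* For all $p\in\mathbb Z^2$ put

$$\rho_p=\frac{\ell_p}{\ell_p+c_p},\qquad g_p=u_p-\rho_pu_{p'}-(1-\rho_p)u_{p''}.$$

Outside the mesh, $g$ involves only values of $u$ next to the boundary, where $r\gtrsim1$. Thus (6), (7), and Lemma 1 give $\|g\|^2\lesssim(u,Mu)$.

Index by antidiagonals, $U_t(x)=u_{t-x}(x)$. Then $U_1=U_{2n+1}=0$ and

$$U_t=\mathcal K_tU_{t+1}+g_t,\qquad\mathcal K_t=I+\rho_t\nabla,\qquad1\le t\le2n .$$

The $\mathcal K_t$ are monotone. The differences $u_p-u_{p'}$ and $u_p-u_{p''}$ are bounded by $|\nabla U_{t+1}|+|g_t|$, so $(u,Au)\lesssim\|\nabla U\|^2+(u,Mu)$.

Let $m=\lceil h^{-\alpha/(1+\alpha)}\rceil$ and $\nu=1/m$, so that $(hm)^\alpha\lesssim\nu$. It suffices to prove (13) for $U$ with this $\nu$.

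Let $H$ be the average of the translations by $0,\dots,m-1$. Then $|\rho_t-H\rho_t|\lesssim\nu$ and $|\nabla H\rho_t|\lesssim\nu^2$. Sum the identity

$$(\mathcal K_tf)^2=f^2+\rho_t\nabla(f^2)-\rho_t(1-\rho_t)(\nabla f)^2 .$$

Writing $\rho_t=(\rho_t-H\rho_t)+H\rho_t$ and summing by parts, we see that the middle term contributes $O(\nu\|f\|\|\nabla f\|+\nu^2\|f\|^2)$. Hence, for some constant $\gamma>0$,

$$\|\mathcal K_tf\|^2\le(1+C_3\nu^2)\|f\|^2-\gamma\|\nabla f\|^2 .\tag{17}$$

Define $\mu\asymp\nu^2$ by $1+\mu=(1+\nu^2)(1+C_3\nu^2)^{1/2}$. Let $w_{2n+1}=0$ and $w_t=(1+\mu)^{-1}\mathcal K_tw_{t+1}+g_t$. By (17), for some constant $\gamma'>0$,

$$\|w_t\|^2\le(1+\nu^2)^{-1}\|w_{t+1}\|^2-\gamma'\|\nabla w_{t+1}\|^2+2\nu^{-2}\|g_t\|^2 .$$

Summation gives (15), with the norms of $w$ taken over $t\ge2$. The remainder $z=U-w$ satisfies $z_t=\mathcal K_t\big(z_{t+1}+\frac{\mu}{1+\mu}w_{t+1}\big)$. Lemma 5 then gives (16) for $U$.

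Put $Y_t=(I-H)U_t$ and $X=(\nu^{-2}+n^2\nu^2)^{1/2}\|g\|$. Since $\|Y_t\|\le N_m(U_t)$ and $\|\nabla HU_t\|\le\nu N_m(U_t)$, we have

$$\nu\|Y\|+\|\nabla HU\|\lesssim X.$$

The commutator of $H$ and $\rho_t$ has norm $O(\nu)$. Therefore $Y_t=\mathcal K_tY_{t+1}+e_t$ with $\|e_t\|\lesssim\|g_t\|+\nu\|\nabla U_{t+1}\|$. Now sum the inequality $\|Y_t\|^2\le\|\mathcal K_tY_{t+1}\|^2+2(Y_t,e_t)$ and use (17):

$$\|\nabla Y\|^2\lesssim\nu^2\|Y\|^2+\|Y\|\big(\|g\|+\nu\|\nabla U\|\big)\lesssim X^2+X\|\nabla U\| .$$

Since $U=Y+HU$, it follows that $\|\nabla U\|\lesssim X$. ∎

## 5. Lower bounds

Throughout this section $\sigma=0$ and $h$ is sufficiently small.

### 5.1 First test problem

We begin with the Laplacian. The order $h^{-1}$ is the one observed in [5]; we include a proof of the lower bound to complete Table 1.

**Theorem 3.** *For $\lambda_1=\lambda_2=1$, MINV(1) satisfies $\kappa(M^{-1}A)\gtrsim h^{-1}$.*

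*Proof.* Let $\varphi$ be the mesh values of a fixed smooth, nonzero, nonnegative function with compact support in $\Omega$. By (8),

$$0=(r,\varphi^2)=\sum_pa_pk_p\varphi_p^2+\sum_{p,q}a_pK_{pq}(\varphi_p^2-\varphi_q^2).$$

The exponential decay of $K$ gives $\|a\varphi\|^2\lesssim\sum_pa_p(h\varphi_p+h^2)\lesssim\|a\varphi\|+1$. Hence $\|a\varphi\|\lesssim1$.

Take $u=\varphi\sin(x\sqrt h)$. Each $\beta_i$ is constant, so $Pu=O(h)$ pointwise. Lemma 4 gives $(u,Mu)\lesssim1$, whereas $\|\nabla u\|^2\gtrsim h^{-1}$. ∎

### 5.2 Second test problem

Here both coefficients carry a small checkerboard perturbation. The product of the two oscillations creates a drift in the back substitution. This is the mechanism of a Brownian ratchet (see, e.g., [10]), and we compute the drift with a corrector as in homogenization theory [3].

For $\ell=c=1$, Lemma 2 shows that the constants $\beta_i$ of (9) converge geometrically to a number $B\in[1,2]$ with $B=1+F(B,1)$. Put

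$$\varepsilon=h^\alpha,\qquad\nu=\varepsilon^2,\qquad y=\nu(x-n/2),\qquad\eta=(-1)^{i+x}.$$

**Lemma 7.** *Let $|S|\le2$, let $S$ have Lipschitz constant $2$, and suppose that on line $i$*

$$c_i=1+\varepsilon\eta,\qquad\beta_i=B-B(B+\tfrac12)\,\varepsilon\eta\,S(y).\tag{18}$$

*For $\Phi\in C^3(\mathbb R)$ put $Z=-\frac12BS\Phi'$ and $\tilde\Phi=\Phi(y)+\varepsilon\nu\eta Z(y)$. Then*

$$c_i(P\tilde\Phi)_i=-B\nu^2(\Phi''+S\Phi')+O(\varepsilon\nu^2\Phi^*),$$

*where $\Phi^*(y)$ is the maximum of $|\Phi'|+|\Phi''|+|\Phi'''|$ on $[y-1,y+1]$.*

*Proof.* We have $c_i(\tilde\Phi_i-\tilde\Phi_{i+1})=2\varepsilon\nu\eta Z+2\nu^2Z$. Write $\delta\Phi=\Phi(y+\nu)-\Phi(y)$ and $\bar Z=Z(y+\nu)+Z(y)$. Then $\beta_i\nabla\tilde\Phi_i=I_0(y)+\eta I_1(y)$, where

$$I_0=B\,\delta\Phi+B(B+\tfrac12)\nu^2S\bar Z,$$

$$I_1=-B(B+\tfrac12)\varepsilon S\,\delta\Phi-B\varepsilon\nu\bar Z=\varepsilon\nu Z+O(\varepsilon\nu^2\Phi^*).$$

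Hence $\nabla^*I_0=-B\nu^2\Phi''+O(\nu^3\Phi^*)$ and

$$\nabla^*(\eta I_1)=-\eta\big(I_1(y-\nu)+I_1(y)\big)=-2\varepsilon\nu\eta Z+O(\varepsilon\nu^2\Phi^*).$$

On adding the three contributions, the terms $\pm2\varepsilon\nu\eta Z$ cancel. ∎

**Theorem 4.** *Let $0<\alpha<1/4$. There is an absolute constant $\Gamma$ for which the following hold for MINV(1).*

(i) *For each small $h$ there is a coefficient $\lambda_1=\lambda_2$, depending on $h$ and satisfying (H1) and (H2)(b), with $\kappa(M^{-1}A)\gtrsim h^{-(2-4\alpha)}$.*

(ii) *There is one such coefficient, independent of $h$, with $\kappa(M^{-1}A)\gtrsim h^{-(2-4\alpha)}/\log(1/h)$ along a sequence $h\to0$.*

*Proof.* Fix $0<\delta\le1/4$, and put $q=\lfloor\delta n\rfloor$ and $R=\log^2n$. Because $\alpha<1/4$, the quantity $\nu^2q$ grows like a positive power of $n$. Call a quantity *negligible* if, for fixed $\delta$, it is uniformly smaller than every power of $h$ as $h\to0$. How small $h$ must be depends on $\delta$, but the implied constants below do not.

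*The coefficient.* Prescribe $c_i$ and $\beta_i$ on $\mathbb Z$ by (18), with the following $S$:

- For $q\le i<2q$, let $S(y)=2\tanh y$.
- For $2q\le i<4q$, let $S$ be odd, continuous, linear on $[-1,1]$, and equal to $2\tanh(y-R)$ for $y\ge1$.

On these lines define $\ell_i=\beta_i-F(\beta_{i-1},c_{i-1})$, so that (9) holds. On all other lines let $\ell_i=c_i=1$. Lemma 2 gives $\ell_i=1+O(\varepsilon)$.

Interpolate these values by adding to the constant $1$ a conical bump of radius $h/4$ at each edge midpoint. The bumps have disjoint supports and height $O(h^\alpha)$. The resulting $\lambda_1=\lambda_2=\lambda$ satisfies (H1) and (H2)(b) with an absolute $\Gamma$, and equals $1$ outside the strip $\delta/2<\xi_2<4\delta$.

*Comparison functions.* On the lines $q\le i<2q$ use $\Phi_0=\operatorname{sech}y$, which satisfies $\Phi_0''+S\Phi_0'=-\Phi_0$.

For the lines $2q\le i<4q$, fix a smooth even function $\langle y\rangle\ge0$ that equals $|y|$ for $|y|\ge1$. With $z=\langle y\rangle-R$ and $k\in\{1,-1,-2\}$, put

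$$p_k=e^{kz}\operatorname{sech}^2z,\qquad\Phi_k=\int_z^\infty e^{kt}\operatorname{sech}^2t\,dt .$$

Then $\Phi_k^*\lesssim p_k\lesssim\Phi_k$, and $\Phi_k''+S\Phi_k'=-kp_k$ for $|y|\ge1$. By Lemma 7,

$$c\,P\tilde\Phi_k=\nu^2p_k\,(Bk+O(\varepsilon))\quad(|y|\ge1),\qquad c\,P\tilde\Phi_k=O(\nu^2p_k)\quad(|y|\le1).\tag{19}$$

For $|y|\le1$, the functions $p_{\pm1}$ are negligible and $p_{-2}\le4$. All four functions satisfy $\tilde\Phi_k\asymp\Phi_k$ and $|\nabla\tilde\Phi_k|\lesssim\nu\Phi_k$.

*An upper barrier.* Define

$$\psi_i=C_4e^R(1-\nu^2/4)^{2q-i}(\tilde\Phi_0)_i\quad(q\le i<2q),\qquad\psi_i=(\tilde\Phi_1)_i\quad(2q\le i\le4q).$$

Since $\Phi_1\lesssim e^{-z}$, we can choose $C_4$ so that the first formula dominates the second at $i=2q$. Lemma 7 and (19) then show that the negative part of $P\psi$ is negligible for $q\le i<4q$. Moreover $\psi$ is negligible on line $q$ and for $|x-n/2|\ge n/4$.

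On $1\le x\le n$, up to negligible terms at the two ends,

$$\Delta_i\psi_i-c_i\psi_{i+1}=c_i(P\psi)_i+a_i\psi_i+\nabla^*(b_i-\beta_i)\nabla\psi_i .$$

By Lemma 3 the last term is $O(\nu a_i\psi_i)$, so it is dominated by $a_i\psi_i$. Applying $G_i$, we get $K_i\psi_{i+1}\le\psi_i$ up to a negligible term. By (4),

$$(a_{i+1},\psi_{i+1})=(r_{i+1},\psi_{i+1})+(a_i,K_i\psi_{i+1}),$$

and $r_{i+1}$ is supported at $x=1$ and $x=n$. Starting from line $q$, we conclude that

$$(a_i,\psi_i)\text{ is negligible for }q\le i\le4q.\tag{20}$$

*The test vector.* Let $g$ be the indicator of the set $\{|y|\le1,\ 2q\le i<4q\}$. Solve $Pv=g$ for $q\le i<4q$ with $v_{4q}=0$. Since $g_i\lesssim\psi_{i+1}$, iteration of (10) gives

$$0\le v\le Cq\,\psi+\text{negligible}.\tag{21}$$

Let $u=v$ for $1\le x\le n$, $q\le i<4q$, and let $u=0$ elsewhere. By (20) and (21), both $\|Pu-g\|$ and $\|au\|$ are negligible. Lemma 4 gives

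$$(u,Mu)\lesssim q/\nu .\tag{22}$$

*A lower barrier.* For $2q\le i\le4q$ put

$$\varphi_i=(4q-i)(\tilde\Phi_{-1})_i+C_5\nu^{-2}(\tilde\Phi_{-1}+\tilde\Phi_{-2})_i .$$

Differencing the factor $4q-i$ contributes $(\tilde\Phi_{-1})_{i+1}$ to $(P\varphi)_i$. Now $\Phi_{-1}\lesssim p_{-2}$ for $z\le0$, and $\Phi_{-1}\lesssim p_{-1}$ for $z\ge0$. For $C_5$ large, (19) therefore gives $P\varphi\le Cg$.

Also $\varphi_{4q}\lesssim R\nu^{-2}=o(q)$. By (10), $\varphi\le Cv+o(q)$. Hence

$$v_i\gtrsim q\qquad\text{for }2q\le i\le3q,\ |y|\le R.$$

On the same lines, (21) gives $v_i\lesssim qe^{-(y-R)}+o(1)$ for $y\ge R$. So $u_i$ falls by an amount $\gtrsim q$ within $O(1/\nu)$ mesh widths, and $\|\nabla u_i\|^2\gtrsim q^2\nu$. Summing over these lines and using (22),

$$\frac{(u,Au)}{(u,Mu)}\gtrsim q^2\nu^2\asymp\delta^2h^{-(2-4\alpha)}.\tag{23}$$

Taking $\delta=1/4$ proves (i).

For (ii), carry out the construction with $\delta_j=8^{-j}$, $j\ge1$, and mesh widths $h_j$ such that $\delta_j^2\log(1/h_j)\ge1$. The perturbations $\lambda^{(j)}-1$ lie in disjoint strips. Thus $\lambda=1+\sum_j(\lambda^{(j)}-1)$ satisfies the hypotheses with an absolute $\Gamma$.

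Consider the quotient (23) for the $j$th test vector. The earlier perturbations lie above its support and do not affect it, since the pivots are computed from the bottom. The later ones have size $O(h_{j+1}^\alpha)$. By continuity at fixed $h_j$, they change the quotient by at most a factor $2$ if $h_{j+1}$ is chosen small enough. ∎

### 5.3 Third test problem

For the point methods, one coefficient serves for all small mesh widths and all pivots.

**Theorem 5.** *Let $0<\alpha\le1$ and $\lambda_2=1$. There is a $\lambda_1$, independent of $h$ and satisfying (H1) and (H2)(b) with an absolute $\Gamma$, such that for all small $h$ and every positive diagonal $\Pi$ the matrix (5) satisfies*

$$\kappa(M^{-1}A)\gtrsim h^{-2/(1+\alpha)}\big/\log^6(1/h).$$

*Proof.* Choose functions $0\le\chi_j\le1$ with disjoint supports in $\Omega$ and Lipschitz constants $O(j^2)$, such that $\chi_j=1$ on a square $Q_j$ of side $\asymp j^{-2}$. Set

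$$\log\lambda_1=\sum_{j\ge1}\chi_j(\xi)\,2^{-j\alpha}\sin\big(2^j(\xi_1-\xi_2)\big).$$

The $j$th term is bounded by $2^{-j\alpha}$ and has Lipschitz constant $O(2^{j(1-\alpha)})$. As the supports are disjoint, the hypotheses hold.

Given $h$, let $j$ be the largest integer with $2^{j(1+\alpha)}\le(2h\log(1/h))^{-1}$. Put

$$\omega=2^jh\le1,\qquad\Lambda=\frac{2^{-j\alpha}}{2\sin(\omega/2)}\ge2\log(1/h).$$

In $Q_j$ the horizontal coefficient depends only on $s=x-i$, and equals

$$\ell(s)=\exp\big(\Lambda\cos\omega s-\Lambda\cos\omega(s+1)\big).$$

Partition $\mathbb Z$ into the intervals $\mathcal I_k=\{s:(2k-1)\pi\le\omega(s+1)<(2k+1)\pi\}$. On $\mathcal I_k$ define

$$\nabla U(s)=(-1)^kZ_k^{-1}\exp\big(\Lambda\cos\omega(s+1)\big),$$

where $Z_k$ makes the sum of $|\nabla U|$ over $\mathcal I_k$ equal to $1$. The additive constant can be chosen so that $0\le U\le1$.

The expression $\ell(s)\nabla U(s)-\nabla U(s-1)$ vanishes unless $s-1$ and $s$ lie in different intervals. At the ends of an interval the cosine is negative, while $Z_k\ge e^{\Lambda/2}\ge1/h$. Hence, for all $s$,

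$$|\ell(s)\nabla U(s)-\nabla U(s-1)|\lesssim h.\tag{24}$$

The square $Q_j$ has $m\asymp n/j^2$ mesh points on a side. Choose mesh functions $\varphi,\psi$ supported in $Q_j$, with values in $[0,1]$ and differences $O(1/m)$ between neighbors. Let $\varphi=1$ on a subsquare of side $\asymp m$, and let $\psi=1$ within two mesh steps of the support of $\varphi$. Put $\zeta=(x-x_0)/m$, where column $x_0$ meets $Q_j$.

For any $f$ and $w$ there holds

$$(\Pi+L_0^T)(fw)=f\,(\Pi+L_0^T)w-X(f,w),\tag{25}$$

$$X(f,w)_p=\ell_pw_{p'}(f_{p'}-f_p)+w_{p''}(f_{p''}-f_p).$$

In particular,

$$X(U,\varphi)_p=\varphi_{p'}\big(\ell(s)\nabla U(s)-\nabla U(s-1)\big)+(\varphi_{p'}-\varphi_{p''})\nabla U(s-1),$$

which is $O(1/m)$ by (24). Also $X(\zeta,\psi)_p=\ell_p\psi_{p'}/m$. Thus $|X(U,\varphi)|\lesssim X(\zeta,\psi)$ at every point.

Write $\|w\|_M=(w,Mw)^{1/2}=\|\Pi^{-1/2}(\Pi+L_0^T)w\|$. Two applications of (25) give, with a constant independent of $\Pi$,

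$$\|U\varphi\|_M\lesssim\|\varphi\|_M+\|\psi\|_M+\|\zeta\psi\|_M .$$

Each vector $w$ on the right has $(w,Aw)\lesssim1$. Therefore $\|U\varphi\|_M^2\lesssim1/\lambda_{\min}(M^{-1}A)$.

On the other hand, $m\omega\asymp2^j/j^2$ is large, so each row of the subsquare contains $\asymp m\omega$ complete intervals $\mathcal I_k$. By Cauchy's inequality each interval contributes $\gtrsim\omega$ to $(U\varphi,AU\varphi)$. Hence

$$\kappa(M^{-1}A)\gtrsim m^2\omega^2\asymp4^jj^{-4}\gtrsim h^{-2/(1+\alpha)}\big/\log^6(1/h).\qquad∎$$

## 6. Concluding remarks

Theorems 1–5 establish Table 1 for the class defined by (H1) and (H2)(b), once $\Gamma$ exceeds an absolute constant. For $1/4\le\alpha<1$, the single problem of Theorem 5 separates the methods. On it MINV(1), which has no parameters, gives $\kappa=O(h^{-1})$, and no choice of pivots in (5) does so. The advantage of block preconditioning reported in [5] can thus be a power of the mesh width.

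These results concern factorizations computed from $A$ itself. Under (H1) one may instead precondition with the Laplacian, as in [4], at the price of a factor depending on $\Gamma$. The lower bounds are for condition numbers, and do not by themselves bound the number of conjugate gradient iterations from below.

We have not removed the logarithmic gap between Theorems 2 and 5. Nor have we treated point factorizations with additional diagonals, coefficients that jump along the mesh lines, or Neumann conditions. Three dimensions would require a replacement for Lemma 5, which depends on the ordering of the points on a line.
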